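\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{hyp}{Hypothesis}
\DeclareMathOperator{\crit}{crit}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator*{\osc}{osc}
\def\R{\mathbf{R}}
\def\E{\mathbf{E}}
\def\calZ{\mathcal{Z}}
\def\calT{\mathcal{T}}
\def\calS{\mathcal{S}}
\def\eps{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On the Complexity of Learning Generative Models with Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Wasserstein GAN fits a generator to $n$ data points by descending an optimal transport cost, and each gradient of this cost depends on a dual problem posed on the whole dataset. We determine how much work this requires when the generator is a black box that is smooth in its parameters. Up to logarithmic factors, $n\eps^{-5}$ evaluations of the generator are necessary and sufficient to find an $\eps$-critical point of the loss. The lower bound applies to every randomized algorithm, for accuracies between $1/n$ and $1/\mathrm{polylog}(n)$. It holds for the unregularized cost and for every entropic regularization up to $1/\mathrm{polylog}(n)$, so regularization in this range does not reduce the worst-case cost of training. The upper bound depends neither on the regularization nor on any dimension. It is attained by minibatch optimal transport towards corrected data weights.
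\end{abstract}

\section{Introduction}

A generative model turns latent noise into synthetic samples. It is trained by decreasing a discrepancy between these samples and a dataset, and optimal transport costs are among the most studied choices. Unlike the losses of supervised learning, a transport cost is not an average over samples: the point to which one sample is compared depends on all the others. This paper measures the price of that coupling.

\paragraph{Wasserstein GAN.}
The method of \cite{arjovsky} alternates updates of the generator with updates of a dual variable, the critic. Later methods add an entropic penalty \cite{genevay18,sanjabi} or use the finiteness of the dataset to store the critic as a vector \cite{chen,hlpr21}, which can be fitted by stochastic ascent \cite{genevay16}. One can also solve transport problems between minibatches, but the resulting gradients are biased \cite{bellemare,fatras}. The consistency of empirical subgradients for growing samples is studied in \cite{le}.

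\paragraph{Cost of the gradient in WGAN training.}
Houdard, Leclaire, Papadakis and Rabin \cite{hlpr21,hlpr23} showed that the dual formula for the gradient can fail at every parameter, and that entropic regularization with a parameter $\lambda>0$ repairs it. Their algorithm makes far fewer than $n$ critic steps per generator step. They point out that this number ought to depend on $n$, and suggest a neural critic for large datasets \cite[Section 4.2]{hlpr21}. Three questions follow. How must the work grow with $n$? Can a better critic avoid this growth? Does regularization reduce it?

General min-max theory does not settle them. If the dual is strongly concave with condition number $\kappa$, then $O(\kappa^3\eps^{-4})$ stochastic gradients give an $\eps$-critical point \cite{lin,sebbouh}. For transport, $\kappa$ can be exponential in $1/\lambda$. Without strong concavity one has $O(\eps^{-8})$ for descent-ascent \cite{lin} and, up to logarithms, $O(\eps^{-6})$ for nested loops \cite{rafique}. These bounds require weak convexity in the generator parameters, which degenerates as $\lambda\to0$. The lower bounds for nonconvex stochastic optimization \cite{arjevani} do not involve $n$, and those for estimating transport costs \cite{valiant,jiao,nilesweed} do not concern optimization.

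We prove upper and lower bounds that match in both $n$ and $\eps$, up to logarithms. The lower bound combines moment matching \cite{lepski,cailow,jiao} with chains of hidden coordinates \cite{carmon,arjevani}. Its new ingredient is a transport problem that amplifies a mass imbalance of order $\eps^2$ into a gradient of order $\eps$, even in the presence of entropy. The upper bound borrows control variates, nested anchors and dyadic summation from \cite{johnson,giles,zhou,dwork}. The usual variance reduction analysis needs Lipschitz sample gradients, which are not available here. We instead track the marginal of a crude transport plan, and measure the error only against nearly optimal potentials.

\paragraph{Problem statement.}
Let $\zeta$ be a distribution on a latent space $\calZ$, let $g_\theta$ be a generator with parameter $\theta\in\R^p$, and let $y_1,\dots,y_n$ be the data. We write $c_i(\theta,z)=c(g_\theta(z),y_i)$, denote by $\Sigma_n$ the probability simplex, and set $\nu=(1/n,\dots,1/n)$. For $\lambda\ge0$, the transport cost between $g_\theta\sharp\zeta$ and the empirical measure is
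\begin{equation}\label{eq:W}
W(\theta)=\min_{\substack{\pi:\calZ\to\Sigma_n\\ \E\pi(Z)=\nu}}\ \E_{Z\sim\zeta}\sum_i\pi_i(Z)\big(c_i(\theta,Z)+\lambda\log(n\pi_i(Z))\big).
\end{equation}
This is the loss $W_c^\lambda$ of \cite{hlpr21}.

\begin{hyp}\label{hyp}
The functions $c_i$ are integrable in $z$ and differentiable in $\theta$. For all $i,j,z,\theta,\theta'$,
\[
|c_i-c_j|\le1,\qquad \|\nabla c_i\|\le1,\qquad \|\nabla c_i(\theta,z)-\nabla c_i(\theta',z)\|\le\|\theta-\theta'\|.
\]
Moreover $W(0)-\inf W\le1$.
\end{hyp}

Any other finite bounds reduce to these after dividing $c$ and $\lambda$ by a constant. No regularity in $z$ is assumed.

A function $\phi$ is \emph{$H$-semiconcave} if $\phi-\frac H2\|\cdot\|^2$ is concave. We denote by $\partial\phi(\theta)$ its set of supergradients, the vectors $q$ such that $\phi(\theta+d)\le\phi(\theta)+\ip qd+o(\|d\|)$. For such a function the remainder can be replaced by $\frac H2\|d\|^2$, and $\partial\phi$ is the Clarke differential. By \eqref{eq:W}, $W$ is $1$-Lipschitz and $1$-semiconcave. As it need not be differentiable, we use two measures of criticality:
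\[
\crit(\theta)=\inf_{v\in\R^p,\ q\in\partial W(v)}\big(\|v-\theta\|+\|q\|\big),\qquad
\crit^+(\theta)=\max_{q\in\partial W(\theta)}\|q\|.
\]
The first expresses near-stationarity as in \cite{davis}. The second equals $\|\nabla W(\theta)\|$ when the gradient exists. Clearly $\crit\le\crit^+$.

An \emph{algorithm} knows $\zeta$, $c$, $\lambda$ and the data. It may be randomized, and its memory and computation are unrestricted. It accesses the generator through \emph{evaluations}: it chooses any pair $(\theta,z)$ and receives $g_\theta(z)$ and $\partial_\theta g_\theta(z)$. In the whole paper, $C$ and the constants in $O(\cdot)$ are absolute.

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $C$ with the following property. Let $n\ge C$,
\[
1/n\le\eps\le(\log n)^{-C}\qquad\text{and}\qquad 0\le\lambda\le(\log n)^{-C}.
\]
Let $\zeta$ be uniform on $[0,1]$, let $c(x,y)=\|x-y\|^2$, and let the data be $n$ canonical basis vectors of $\R^{n+1}$. For every algorithm making at most $n\eps^{-5}(\log n)^{-C}$ evaluations, there is a generator satisfying Hypothesis~\ref{hyp}, with $p\le n^C$, on which the output $\hat\theta$ satisfies $\crit(\hat\theta)>\eps$ with probability at least $9/10$.
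\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
Assume Hypothesis~\ref{hyp}, with any $n$, $p$ and $\lambda\ge0$, and let $0<\eps\le1/2$. Algorithm~\ref{alg}, with $h$ a small constant multiple of $\eps$, makes $O(n\eps^{-5}\log^3(1/\eps))$ evaluations. Its output satisfies
\begin{itemize}
\item $\E\crit(\hat\theta)\le\eps$ with the gradient step, which only requires convex programs of size polynomial in $n$ and $1/\eps$;
\item $\E\crit^+(\hat\theta)\le\eps$ with the exact step, which minimizes a local model over a ball.
\end{itemize}
\end{theorem}

The complexity is therefore $n\eps^{-5}$ up to logarithms, for both notions of criticality. Informally, a slope $\eps$ at scale $\eps$ is a difference $\eps^2$ in the loss, and resolving it takes $n\eps^{-4}$ samples. These samples remain useful until the parameter has moved by a unit distance, and a descent path can have length $\eps^{-1}$.

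\paragraph{Outline.}
Section~\ref{sec:case} builds a discrete example whose gradient is expensive to learn and deduces Theorem~\ref{thm:lower}. Section~\ref{sec:model} constructs an accurate local model of $W$ along a moving parameter. Section~\ref{sec:algo} turns this model into an algorithm and proves Theorem~\ref{thm:upper}.

\section{Case study on a synthetic example}\label{sec:case}

In this section $n$ is larger than an absolute constant. We set
\[
D=2\lceil50\log n\rceil,\qquad m=\lfloor n/(16D)\rfloor,
\]
and fix an integer $J$ and a regularization $\lambda$ such that
\begin{equation}\label{eq:range}
r:=1/J\in[D^8/n,\ D^{-5}],\qquad 0\le\lambda\le D^{-5}.
\end{equation}
The costs will be rescaled only at the end. For $\lambda=0$, soft minima are read as minima. Let $\chi$ be a nondecreasing $C^\infty$ function, equal to $0$ on $(-\infty,1]$, to $1$ on $[2,\infty)$, and strictly between these values on $(1,2)$. The function
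\[
\sat(x)=\int_0^x\big(1-\chi(2|y|)\big)\,dy
\]
is the identity on $[-1/2,1/2]$ and satisfies $|\sat(x)|\le\min(|x|,1)$.

\subsection{An example with discrete measures}\label{sec:gadget}

We specify the costs directly; a generator realizing them is given in Section~\ref{sec:chain}. The example depends on $\xi\in\R^D$, on $w\in[0,1]$, and on numbers $X_{a,i}\in[-1,1]$, where $1\le a\le D$ and $1\le i\le m$.

The data points are grouped into \emph{sites}, and points of the same site have the same costs. The sites are the $2mD$ \emph{symbols} $(a,i,\pm)$, the \emph{relays} $[a,j]$ with $0\le j\le J$, and one spare site. Latent codes have the types listed below, where $v=(a,i,\pm)$, $s_a=\sat(\xi_a)$ and $\ell=D^3r(\lambda+r)$. Every cost that is not listed equals $2$.

\begin{center}\small
\begin{tabular}{llll}
\toprule
Type & Mass & Home site: cost & Other sites: cost\\
\midrule
probe of $v$ & $(1\pm r^2X_{a,i})/n$ & $v$: $-w$ & other symbols: $0$\\
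entry of $v$ & $1/n$ & $v$: $0$ & $[a,0]$: $1/4$\\
exit of $v$ & $1/n$ & $[a,J]$: $0$ & $v$: $1/4$\\
link $(a,j)$, $1\le j\le J$ & $\ell$ & $[a,j-1]$: $-s_a/2$ & \\
 & & and $[a,j]$: $s_a/2$ & \\
idle & see below & a relay or the spare site: $0$ & \\
\bottomrule
\end{tabular}
\end{center}

The \emph{home assignment} sends each code to its home site, and splits each link equally between its two homes. Probes, entries and exits have total mass at most $3/8$. Links have total mass $M=DJ\ell=D^4(\lambda+r)\le2/D$. We add idle codes to round the mass at each relay up to a multiple of $1/n$, which takes at most $D(J+1)/n\le2/D$. All remaining mass is idle at the spare site.

Each symbol is given two data points. Every other site is given the number of data points that matches its mass under the home assignment. This assignment thus has the correct marginal, except for a surplus $r^2|X_{a,i}|/n$ at one symbol of each pair $(a,i,\pm)$ and an equal deficit at the other. The total surplus of group $a$ is
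\[
\varphi_a=\frac{r^2}{n}\sum_{i=1}^m|X_{a,i}|\le\frac{r^2}{16D}.
\]

Let $\nu_u$ be the data mass of a site $u$. An optimal plan can be taken uniform inside each site. Up to the constant $-\lambda\sum_u\nu_u\log\nu_u$, the transport cost is therefore
\[
\calS(\xi,w)=\min_{\E\pi_u=\nu_u}\E\sum_u\pi_u(c_u+\lambda\log\pi_u).
\]
For every potential $\psi$, weak duality gives
\begin{equation}\label{eq:weak}
\calS(\xi,w)\ge\sum_u\nu_u\psi_u-\lambda\,\E\log\sum_ue^{(\psi_u-c_u)/\lambda}.
\end{equation}
We remove the explicit part of this cost by setting
\[
\Phi(w)=\lambda\log\big(e^{w/\lambda}+2mD-1\big),\qquad
\calT(\xi,w)=\calS(\xi,w)+\frac{2mD}{n}\Phi(w)+\lambda M\log2,
\]
with $\Phi(w)=w$ if $\lambda=0$.

\begin{proposition}\label{prop:gadget}
For all $X$, $\xi$ and $w$,
\begin{equation}\label{eq:crude}
|\calT(\xi,w)|\le CD^4(\|\xi\|+r)^2.
\end{equation}
If $\|\xi\|\le r/8$, then
\begin{equation}\label{eq:fine}
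\Big|\calT(\xi,1)-\sum_a\Big(\frac12+J\xi_a\Big)\varphi_a\Big|\le Cr^2D^{-4}.
\end{equation}
\end{proposition}

\begin{proof}
We start with the upper bounds. Send each probe to the symbols with probabilities proportional to $e^{-c_u/\lambda}$ (to its home if $\lambda=0$), and send all other codes home. The probes contribute $-\frac{2mD}{n}\Phi(w)$ and the links contribute $-\lambda M\log2$. The law used by a probe is a mixture of the uniform law on the symbols and of a Dirac mass at its home. Hence all surpluses and deficits are multiplied by a common factor in $[0,1]$.

We can repair the marginal by moving part of the entry of each surplus symbol to the other symbol of its pair, at unit cost $2$. The entropic term does not increase, so $\calT\le2\sum_a\varphi_a\le r^2$.

When $\|\xi\|\le r/8$ we can instead use the relays. The entries carry the surplus to $[a,0]$, each link shifts it one relay further, and the exits fill the deficits. The unit cost of this route is $\frac12+J\xi_a>0$. A link is now split in proportions $\frac12\pm\delta$, with
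\[
0\le\delta\le\frac{\varphi_a}{\ell}\le\frac{r}{16D^4(\lambda+r)}\le\frac12 .
\]
Its entropy is at least $\log2-4\delta^2$, so the entropic term increases by at most $4\lambda M\max\delta^2\le r^2D^{-4}$. This proves the upper bound in \eqref{eq:fine}.

For the lower bounds, set $\gamma=D^{-4}$. In \eqref{eq:weak}, the sites whose reduced cost $c_u-\psi_u$ exceeds the smallest one by at least $\gamma$ can be discarded. The resulting error is at most $\lambda ne^{-\gamma/\lambda}\le ne^{-D}\le r^2D^{-4}$.

Take first $\psi=0$. Per unit mass, probes contribute $-\Phi(w)$, links contribute $-\lambda\log(2\cosh(s_a/2\lambda))$, and the other codes contribute $0$. Since $\lambda\log\cosh(x/\lambda)\le\min(x^2/\lambda,|x|)$ and $M=D^4(\lambda+r)$,
\[
\calT\ge-D^4\big(\|\xi\|^2+r\|\xi\|\big)-r^2D^{-4}.
\]
This proves \eqref{eq:crude}.

Now let $w=1$ and $\|\xi\|\le r/8$. Set $\psi_{[a,j]}=(j-J/2)\xi_a$, and $\psi=0$ at the spare site. In each pair, set $\psi=-A_a$ at the surplus symbol and $\psi=A_a$ at the other one, where
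\[
A_a=\tfrac14+\tfrac12J\xi_a-\gamma\in\big(0,\tfrac5{16}\big].
\]
The reduced costs compare as follows.
\begin{itemize}
\item A probe has at most $-11/16$ at home, and at least $-5/16$ at the other symbols.
\item An entry has at most $A_a$ at home, and $A_a+\gamma$ at $[a,0]$.
\item An exit has $-J\xi_a/2$ at home, and at least $-J\xi_a/2+\gamma$ at its symbol.
\item A link has the same reduced cost at its two homes.
\item Every home has at most $5/16$, and every unlisted site has at least $27/16$.
\end{itemize}
Only the homes are therefore kept in \eqref{eq:weak}. The home assignment has linear cost $-2mD/n$, and pairing $\psi$ with its marginal defect gives $\sum_a2A_a\varphi_a$. Hence
\[
\calS(\xi,1)\ge-\frac{2mD}{n}-\lambda M\log2+\sum_a2A_a\varphi_a-r^2D^{-4}.
\]
As $\Phi(1)\ge1$ and $2\gamma\sum_a\varphi_a\le r^2D^{-4}$, the lower bound in \eqref{eq:fine} follows.
\end{proof}

Each individual cost has a derivative of order one in $\xi$. The same surplus crosses $J$ links, however, so the slope in \eqref{eq:fine} is $J\varphi_a$.

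\subsection{What the samples reveal}

The symbol of a random probe has law $P_X(a,i,\pm)=(1\pm r^2X_{a,i})/(2mD)$. We now hide $D$ bits in the slopes $J\varphi_a$. Set
\[
N=\lfloor mD/r^4\rfloor .
\]

\begin{proposition}\label{prop:stat}
There are laws $Q_{+1},Q_{-1}$ on $[-1,1]$ and numbers $\alpha_0\in[0,1]$, $\alpha_1\in[D^{-2},1]$ such that $\int|x|\,dQ_{\pm1}=\alpha_0\mp\alpha_1$ and the following holds. Given $b\in\{\pm1\}^D$, draw independent $X_{a,i}\sim Q_{b_a}$, and then $N$ independent symbols from $P_X$. The laws of the sample for any two values of $b$ are within $n^{-10}$ in total variation.
\end{proposition}

\begin{proof}
Let $j$ be binomial with parameters $(D,1/2)$. Consider the two laws of $2j/D-1$ conditioned on the parity of $j$. Their moments of order less than $D$ agree, because the $D$-th finite difference of a polynomial of lower degree vanishes. The second difference of $|j-D/2|$ equals $2$ at one point and $0$ elsewhere. Their first absolute moments therefore differ by
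\[
2^{1-D}\cdot\frac2D\cdot2\binom{D-2}{D/2-1}\ge\frac{2}{D^2}.
\]
We name the two laws so that $Q_{+1}$ has the smaller absolute moment.

The pairs $(a,i)$ in the sample are uniform and independent of $X$. Conditionally on them, the signs belonging to different pairs are independent. If a pair occurs $k$ times, its signs $s_1,\dots,s_k$ have density
\[
\sum_{I\subset\{1,\dots,k\}}r^{2|I|}\,\E\big[X_{a,i}^{|I|}\big]\prod_{j\in I}s_j
\]
with respect to the uniform law. By Parseval's identity, changing $b_a$ changes their law by at most $\big(\sum_{l\ge D}\binom klr^{4l}\big)^{1/2}$ in total variation. Moreover $\E\binom kl\le(N/(mD))^l/l!\le r^{-4l}/l!$. Summing over the pairs and applying Jensen's inequality gives the bound $mD\sqrt{2/D!}\le n^{-10}$.
\end{proof}

\subsection{Consequences on the training of WGAN}\label{sec:chain}

We now force an algorithm to solve many independent copies of this example, one after the other, on the same dataset. Define
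\[
\tau=\frac{rm\alpha_1}{nD^{9/2}}\in[rD^{-8},rD^{-5}],\qquad \sigma=D^4r,\qquad T=\lfloor1/\sigma\rfloor,\qquad R=n^2.
\]
In particular $\tau\ge1/n$.

\paragraph{A random instance.}
For $t=1,\dots,T$, independently, draw $b_t$ uniformly in $\{\pm1\}^D$ and then $X^t$ as in Proposition~\ref{prop:stat}. The entries, exits, links and idle codes occupy fixed subintervals of $\calZ=[0,1]$. The remaining interval, of length $2mD/n$, holds the probes and is cut into equal cells. Each cell carries independent symbols $v_t\sim P_{X^t}$, for $t=1,\dots,T$.

We call the instance \emph{good} if, for all $t$ and $a$,
\begin{equation}\label{eq:good}
\Big|\frac1m\sum_i|X^t_{a,i}|-(\alpha_0-b_{t,a}\alpha_1)\Big|\le D^{-4},
\end{equation}
and the empirical law of $v_t$ over the cells is within $r^2D^{-4}$ of $P_{X^t}$ in total variation. By Hoeffding's inequality and the law of large numbers, the instance is good with probability at least $0.95$ once the number of cells is large enough.

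The parameter is $\theta=(\xi,\vartheta)$, where $\vartheta$ has one coordinate $\vartheta_{t,b}$ for each $t$ and each $b\in\{\pm1\}^D$. Set
\[
\bar\vartheta=4R\sat\Big(\frac{\|\vartheta\|}{4R}\Big)\frac{\vartheta}{\|\vartheta\|},\qquad x_t=\bar\vartheta_{t,b_t}.
\]
The map $\vartheta\mapsto\bar\vartheta$ is $1$-Lipschitz, is bounded by $4R$, and is the identity on the ball of radius $2R$. With the convention $x_0=2$, define
\[
w_t=\chi(x_{t-1})\Big[1-\chi\Big(1+\sum_{s\ge t}\chi(2x_s)^2\Big)\Big],\qquad
\Gamma_t=1-\chi\Big(\frac4\tau\Big\|\xi-\frac{\tau b_t}{\sqrt D}\Big\|\Big).
\]
If $w_t\ne0$ then $x_{t-1}>1$, which forces $w_s=0$ for $s<t$. Thus at most one $w_t$ is nonzero at any point. All derivatives of $w_t$ vanish where $w_t$ does. The gradient and Hessian of $w_t$ have norm $O(1)$, since the inner sum only matters where it is at most $1$, and there its gradient and Hessian have norm $O(1)$.

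We use the costs of Section~\ref{sec:gadget}, where the cost of a probe at a symbol $v$ is now $-\sum_tw_t^2\mathbf 1_{v=v_t}$. Let $w=\sum_tw_t^2=(\sum_tw_t)^2$. To all costs we add $\frac{2mD}{n}\Phi(w)+U(\theta)$, where
\begin{align*}
U(\theta)={}&D^5\,\mathrm{Hub}(\|\xi\|)-\frac{rm\alpha_0}{n}\sum_a\xi_a+D\sqrt{R^2+\|\vartheta\|^2}\\
&+\sum_tV(x_t)-4\tau^2\sum_tw_t\Gamma_t\sat\Big(\frac{x_t}{4\tau}\Big).
\end{align*}
Here $\mathrm{Hub}(x)=\int_0^x\min(y,1)\,dy$, and $V$ is given by
\[
V(0)=0,\qquad V'(x)=-\sigma\,\chi(|x|/\tau)\big(1-\chi(x-1)\big).
\]
We call the last sum in $U$ the \emph{gate}. Up to a constant, the loss is $W=U+\calT$, where $\calT$ is computed with the actual frequencies of the symbols.

The mechanism is the following. While $w_t=1$, transport drives $\xi$ towards $\tau b_t/\sqrt D$. The gate then pushes the hidden coordinate $x_t$, and $V$ carries it beyond $2$. This replaces copy $t$ by copy $t+1$.

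\paragraph{Regularity.}
The first derivative of $y\mapsto\Phi(y^2)$ is at most $2$ on $[0,1]$. Its second derivative lies between $0$ and $2+4\sup_{u\ge0}u\min(1,ne^{-u})=O(D)$. The gate has gradient $O(\tau)$ and Hessian $O(1)$. The sum $\sum_tV(x_t)$ is at least $-3$, has gradient at most $\sigma\sqrt T\le1$, and has Hessian $O(\sigma/\tau)=O(D^{12})$. Consequently Hypothesis~\ref{hyp} holds with $O(D^{12})$ in place of $1$. The function $\calT$ is $O(1)$-Lipschitz, $O(1)$-semiconcave in $\xi$, and $O(D)$-semiconcave in $\vartheta$.

\begin{lemma}\label{lem:nocrit}
On a good instance, if $x_T\le2$ at $\theta$, then every $q\in\partial W(\theta)$ satisfies $\|q\|\ge\tau/2$.
\end{lemma}

\begin{proof}
The cost $\calS$ is the maximum of the right-hand side of \eqref{eq:weak} over potentials of size $O(1)$. It is thus $O(1)$-Lipschitz in the law of the symbols, for the total variation distance. So \eqref{eq:crude} remains valid on a good instance, and \eqref{eq:fine} remains valid with $X=X^t$ where $w_t=1$.

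We convert these estimates into bounds on supergradients. Suppose that $\phi$ is $H$-semiconcave on a ball of radius $\varrho$, and is within $\delta$ of an affine function with slope $a$ on this ball. Testing a supergradient $q'$ at the center in the direction $a-q'$ gives
\begin{equation}\label{eq:interp}
\|q'-a\|\le2\delta/\varrho+H\varrho/2 .
\end{equation}
Write $q=\nabla U(\theta)+(q_\xi,q_\vartheta)$, where $(q_\xi,q_\vartheta)\in\partial\calT(\theta)$. We distinguish four cases.

\emph{Case 1: $\|\vartheta\|\ge R$.} The square root term has gradient at least $D/\sqrt2$, while all other terms have gradient $O(1)$ in $\vartheta$. Hence $\|q\|\ge1$.

\emph{Case 2: $\|\xi\|\ge r/16$.} Apply \eqref{eq:crude} and \eqref{eq:interp} in the variable $\xi$, with $\varrho=\|\xi\|$. Together with the Lipschitz bound, this gives $\|q_\xi\|=O(D^4)\min(\|\xi\|,1)$. The linear term and the gate have gradient $O(r)$. The first term of $U$ has gradient of norm $D^5\min(\|\xi\|,1)$ and dominates, so $\|q\|\ge r$.

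In the remaining cases $\|\vartheta\|<R$ and $\|\xi\|<r/16$. Near $\theta$ the $x_s$ are then coordinates of $\vartheta$. If $x_s\le2$, the derivative of the square root term in $x_s$ is at most $2D/R\le\tau/2$.

\emph{Case 3: some $s\ge1$ has $x_s\le2$ and $|x_s|\ge2\tau$.} Apply \eqref{eq:crude} and \eqref{eq:interp} in the variable $\vartheta$, with $\varrho=D^2r$, to get $\|q_\vartheta\|=O(D^3r)$. Since $V'(x_s)=-D^4r$, the component of $q$ along $x_s$ is at most $-D^4r/2$.

\emph{Case 4: every $s\ge1$ has $x_s>2$ or $|x_s|<2\tau$.} Then $|x_T|<2\tau$. Let $t\ge1$ be the smallest index such that $|x_s|<2\tau$ for all $s\ge t$. Near $\theta$ we have $w_t=1$, and hence $q_\vartheta=0$. If $\|\xi-\tau b_t/\sqrt D\|\le\tau/4$, then $\Gamma_t=1$. As $V'\le0$, the component of $q$ along $x_t$ is at most $-\tau+\tau/2$.

Otherwise, note that the costs defining $\calT$ are affine in $\xi$ on the ball $\|\xi\|\le r/8$, so $\calT$ is concave in $\xi$ there. By \eqref{eq:fine} and \eqref{eq:interp} with $\varrho=r/16$, the vector $q_\xi$ is within $O(rD^{-4})$ of $(J\varphi_a)_a$. By \eqref{eq:good} and the definition of $\tau$, the $\xi$-component of $q$ is within $O(rD^{-4})$ of
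\[
D^5\xi-\frac{rm\alpha_1}{n}\,b_t=D^5\Big(\xi-\frac{\tau b_t}{\sqrt D}\Big).
\]
This vector has norm at least $D^5\tau/4\ge rD^{-3}/4$. Hence $\|q\|\ge\tau$.
\end{proof}

We say that $\theta$ \emph{hits} $b_t$ if $|x_t|\ge\tau$ or $\|\xi-\tau b_t/\sqrt D\|\le\tau/2$.

\begin{lemma}\label{lem:hit}
Suppose that each evaluation reveals the site costs, the added term, and their gradients. If an algorithm makes fewer than $TN$ evaluations on the random instance, its output hits $b_T$ with probability at most $1/n$.
\end{lemma}

\begin{proof}
Fix $\theta$ and let $b_t$ be uniform. At most $(4R/\tau)^2\le16n^6$ coordinates of $\bar\vartheta$ have modulus at least $\tau$. The second hitting condition implies $\ip{\xi/\|\xi\|}{b_t}\ge\sqrt{3D}/2$, which has probability at most $e^{-3D/8}$ by Hoeffding's inequality. So $\theta$ hits $b_t$ with probability at most $16n^62^{-D}+e^{-3D/8}\le n^{-30}$.

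Let $\mathcal E_t$ be the event that a query or the output hits $b_t$, and that the first such point is preceded by fewer than $N$ evaluations with $w_t\neq0$. To bound its probability, condition on the randomness of the algorithm and on all random objects with index $s\ne t$. An evaluation depends on the table of symbols $v_t$ only if $w_t\ne0$, and then only on one cell. We may thus fill this table from an independent sequence with law $P_{X^t}$, in the order in which its cells are first read.

Consider the \emph{blind run}, in which answers are computed with $x_t$ and $\Gamma_t$ replaced by $0$. We stop it after $N$ evaluations with $w_t\neq0$. It produces at most $TN\le n^6$ points, and these depend only on the first $N$ symbols of the sequence. Near a point that does not hit $b_t$, the replacement changes none of the revealed functions. Hence the true and blind runs agree until the first hitting point has been chosen. On $\mathcal E_t$, the blind run therefore produces a point that hits $b_t$.

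By Proposition~\ref{prop:stat}, the $N$ symbols can be replaced by symbols independent of $b_t$, at a cost $n^{-10}$ in probability. Thus $\mathcal E_t$ has probability at most $n^{-10}+n^6n^{-30}$. Since $T\le n$, the union of the $\mathcal E_t$ has probability at most $1/n$.

Outside this union, suppose that the output hits $b_T$. Then at least $N$ evaluations have $w_T\neq0$. They have $x_{T-1}>1$ and hit $b_{T-1}$, so at least $N$ evaluations have $w_{T-1}\neq0$, and so on down to $t=1$. These sets of evaluations are disjoint. There are thus at least $TN$ evaluations, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply the construction with $J=\lfloor1/(\eps D^{22})\rfloor$ and with regularization $D^{13}\lambda$. Conditions \eqref{eq:range} hold if the constant in the theorem is large enough. Divide all costs by $D^{13}$. The resulting problem has regularization $\lambda$ and satisfies Hypothesis~\ref{hyp}. Its dimension is $p=D+T2^D\le n^C$.

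The costs have the form $A(\theta)+\tilde c_i(\theta,z)$, where $A$ is the added term and $\tilde c_i$ is the site cost. Uniformly over the instances, $A$ is bounded below and the $\tilde c_i$ are bounded. For a large fixed $K$, define
\[
g_\theta(z)=\Big(-\frac{\tilde c_1}{2},\dots,-\frac{\tilde c_n}{2},\ \Big(K+A-\frac14\sum_i\tilde c_i^{\,2}\Big)^{1/2}\Big).
\]
If $y_i$ is the $i$-th basis vector, then $\|g_\theta(z)-y_i\|^2=K+1+A+\tilde c_i$. This generator realizes the instance, and an evaluation reveals no more than in Lemma~\ref{lem:hit}.

Consider a good instance. By Lemma~\ref{lem:nocrit}, every supergradient at a point with $x_T\le2$ now has norm at least $\tau/(2D^{13})\ge r/(2D^{21})>2\eps$. If $\crit(\hat\theta)\le\eps$, some point within $2\eps$ of $\hat\theta$ must have $x_T>2$. Then $x_T>1$ at $\hat\theta$, and $\hat\theta$ hits $b_T$. An algorithm with fewer than $TN$ evaluations therefore succeeds with probability at most $0.05+1/n\le1/10$ on the random instance, and hence on some fixed instance. Finally,
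\[
TN\ge\frac{n}{CD^4r^5}\ge\frac{n}{C'D^{114}\eps^5}.\qedhere
\]
\end{proof}

\section{Local model of the optimal transport cost}\label{sec:model}

We now assume Hypothesis~\ref{hyp}, with an arbitrary $\lambda\ge0$. The notation of Section~\ref{sec:case} is no longer in force. Our goal is to estimate the variations of $W$ on a ball of radius $h$, with error $O(h^2)$, at each point of an adaptively chosen path. On average this will take about $nh^{-3}$ evaluations per point.

\subsection{Definitions and requirements}

For $\psi\in\R^n$, the $c,\lambda$-transform and the semi-dual objective are
\[
f(\theta,\psi,z)=\min_{\pi\in\Sigma_n}\sum_i\pi_i\big(c_i(\theta,z)-\psi_i+\lambda\log(n\pi_i)\big),
\]
\[
F(\theta,\psi)=\ip\nu\psi+\E f(\theta,\psi,Z).
\]
Let $\pi(\theta,\psi,z)$ be the minimizer, with ties broken by the smallest index when $\lambda=0$. The function $f$ is concave in $\psi$, with supergradient $-\pi$. It is $1$-Lipschitz in $\psi$ and in the cost vector for the norm $\|\cdot\|_\infty$, and hence $1$-Lipschitz in $\theta$.

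By duality, $W(\theta)=\max_\psi F(\theta,\psi)$ \cite{genevay16,hlpr21}. A maximizer can be taken to be itself a $c,\lambda$-transform, so its oscillation is at most $\sup|c_i-c_j|\le1$. Adding a constant to $\psi$ does not change $F$. Therefore
\[
W(\theta)=\max_{\psi\in B}F(\theta,\psi),\qquad B=[0,1]^n.
\]

Fix $h\in(0,1/2]$, and set $T=\lceil h^{-2}\rceil$ and $\Lambda=\lceil\log_2T\rceil+1$. We consider points $\theta_0,\dots,\theta_{T-1}$ with $\|\theta_{t+1}-\theta_t\|\le h$. Each $\theta_t$ may depend on everything sampled at earlier steps, and every sample introduced below is fresh. The dual gap
\[
\Delta_t(\psi)=W(\theta_t)-F(\theta_t,\psi)
\]
satisfies $|\Delta_t-\Delta_s|\le2h|t-s|$. The set of nearly optimal potentials is
\[
\Psi_t=\{\psi\in B:\Delta_t(\psi)\le4h\}.
\]
We write $\osc=\sup-\inf$.

\subsection{A crude transport plan}\label{sec:crude}

At step $t$, we run $K=\lceil n/h^2\rceil$ iterations of the stochastic ascent of \cite{genevay16}, projected on $B$ and started at $\psi_{t,1}=0$:
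\begin{equation}\label{eq:sga}
\psi_{t,k+1}=\mathrm{Proj}_B\big(\psi_{t,k}+h(\nu-\pi(\theta_t,\psi_{t,k},z_k))\big),\qquad z_k\sim\zeta .
\end{equation}
From now on a sample is a pair $\omega=(z,k)$, where $z\sim\zeta$ and $k$ is independent and uniform in $\{1,\dots,K\}$. We denote by $P$ the expectation over $\omega$, and by $P_S$ the average over a batch $S$. Define
\[
a_t(\omega)=\pi(\theta_t,\psi_{t,k},z),\qquad
b_t(\omega)=f(\theta_t,\psi_{t,k},z)+\ip{a_t(\omega)}{\psi_{t,k}},
\]
and the \emph{slack}
\begin{equation}\label{eq:slack}
s_t(\psi,\omega)=b_t(\omega)-\ip{a_t(\omega)}\psi-f(\theta_t,\psi,z).
\end{equation}
By concavity and the Lipschitz bound, $0\le s_t\le2$ for $\psi\in B$.

\begin{lemma}\label{lem:slack}
There is a random variable $\rho_t\ge0$, determined by $\theta_t$ and the run \eqref{eq:sga}, such that $\E\rho_t\le3h$ and
\[
Ps_t(\psi,\cdot)\le\Delta_t(\psi)+\rho_t\qquad\text{for all }\psi\in B.
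\]
\end{lemma}

\begin{proof}
Let $\hat r_k=\nu-\pi(\theta_t,\psi_{t,k},z_k)$, and let $r_k$ be its conditional mean before $z_k$ is drawn. By \eqref{eq:slack},
\[
Ps_t(\psi,\cdot)=\frac1K\sum_k\big[F(\theta_t,\psi_{t,k})+\ip{r_k}{\psi-\psi_{t,k}}\big]-F(\theta_t,\psi).
\]
The inequality thus holds with $\rho_t=\max_{\psi\in B}\frac1K\sum_k\ip{r_k}{\psi-\psi_{t,k}}$. Applying it to an optimal $\psi$ shows that $\rho_t\ge0$.

Expand $\|\psi_{t,k+1}-\psi\|^2$ and sum over $k$. Since $\|\hat r_k\|^2\le2$,
\[
\frac1K\sum_k\ip{\hat r_k}{\psi-\psi_{t,k}}\le\frac{n}{2hK}+h\le\frac{3h}2\qquad(\psi\in B).
\]
The vectors $r_k-\hat r_k$ are martingale differences with second moment at most $1$. The terms $\ip{r_k-\hat r_k}{\psi_{t,k}}$ have mean zero, and
\[
\E\max_{\psi\in B}\Big\langle\frac1K\sum_k(r_k-\hat r_k),\psi\Big\rangle\le\sqrt{n/K}\le h.\qedhere
\]
\end{proof}

\subsection{Tracking the marginal}

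The plan $a_t$ has marginal $m_t=Pa_t$. Estimating it within $h^2$ in $\ell^1$ would cost $nh^{-4}$ evaluations at each step. We only need to know how it pairs with differences of elements of $\Psi_t$, and this is cheaper.

Set $\hat m_0=P_{S'_0}a_0$, with $|S'_0|=\lceil n/h^4\rceil$. For $t\ge1$, let $l(t)$ be the largest power of $2$ dividing $t$, let $t^-=t-l(t)$, and set
\begin{equation}\label{eq:tree}
\hat m_t=\hat m_{t^-}+P_{S'_t}(a_t-a_{t^-}),\qquad |S'_t|=\big\lceil n\Lambda^2l(t)/h^3\big\rceil .
\end{equation}

\begin{lemma}\label{lem:track}
For every $t<T$, we have $\E\osc_{\psi\in\Psi_t}\ip{\hat m_t-m_t}\psi\le Ch^2$.
\end{lemma}

\begin{proof}
Set $e_0=(P_{S'_0}-P)a_0$ and $e_u=(P_{S'_u}-P)(a_u-a_{u^-})$ for $u\ge1$. Then $\hat m_t-m_t$ is the sum of the $e_u$ over $u=t,t^-,(t^-)^-,\dots,0$. This sum has at most $\Lambda$ terms. The contribution of $u=0$ is at most $\sqrt n\,\E\|e_0\|\le h^2$.

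Consider an index $u\ge1$ in the sum, and let $\delta=h\,l(u)$. Since $t-u<l(u)$,
\[
\Psi_t\subset\Psi'_u:=\{\psi\in B:\Delta_u(\psi)\le6\delta\}.
\]
The set $\Psi'_u$ is determined before $S'_u$ is drawn, and $\Delta_{u^-}\le8\delta$ on it. For $\psi,\psi'\in\Psi'_u$, let $Y=\ip{a_u-a_{u^-}}{\psi-\psi'}$. We have $|Y|\le2$. By \eqref{eq:slack} and $\|\theta_u-\theta_{u^-}\|\le\delta$, we also have
\[
|Y|\le s_u(\psi,\cdot)+s_u(\psi',\cdot)+s_{u^-}(\psi,\cdot)+s_{u^-}(\psi',\cdot)+2\delta .
\]
Lemma~\ref{lem:slack} gives $PY^2\le2P|Y|\le C(\delta+\rho_u+\rho_{u^-})$.

Let $A=P\big[(a_u-a_{u^-})(a_u-a_{u^-})^\top\big]$, and let $A^\dagger$ be its pseudo-inverse. Then $PY^2=(\psi-\psi')^\top A(\psi-\psi')$, and $e_u$ lies almost surely in the range of $A$. By the Cauchy--Schwarz inequality,
\[
\osc_{\psi\in\Psi'_u}\ip{e_u}\psi\le C\,(e_u^\top A^\dagger e_u)^{1/2}(\delta+\rho_u+\rho_{u^-})^{1/2}.
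\]
Conditionally on everything that precedes $S'_u$, the mean of $e_u^\top A^\dagger e_u$ is at most $\mathrm{tr}(A^\dagger A)/|S'_u|\le n/|S'_u|$. Since $\E(\rho_u+\rho_{u^-})\le6h\le6\delta$, the expected oscillation is at most
\[
C\sqrt{n\delta/|S'_u|}\le Ch^2/\Lambda .
\]
Summing over $u$ concludes the proof.
\end{proof}

\subsection{Accuracy of the corrected minibatch}

At step $t$, draw a further batch $S$ of size $N=\lceil n\Lambda/h^3\rceil$ and define the \emph{corrected weights}
\begin{equation}\label{eq:nuhat}
\hat\nu_t=\nu+P_Sa_t-\hat m_t .
\end{equation}
If the crude plan sends too much of this batch to $y_i$, the weight of $y_i$ is raised by the estimated excess. Some corrected weights may be negative.

For $\|d\|\le h$, let $f^d(\psi,z)$ be the $c,\lambda$-transform for the linearized costs $c_i^d(z)=c_i(\theta_t,z)+\ip{\nabla c_i(\theta_t,z)}d$. Our local model is
\[
\hat W_t(d)=\max_{\psi\in B}\hat F^d(\psi),\qquad \hat F^d(\psi)=\ip{\hat\nu_t}\psi+P_Sf^d(\psi,\cdot).
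\]
The correction is linear in $\psi$, so $\hat F^d$ is concave. By the minimax theorem,
\begin{equation}\label{eq:primal}
\hat W_t(d)=\min_{\pi\in(\Sigma_n)^S}\ P_S\sum_i\pi_i\big(c^d_i+\lambda\log(n\pi_i)\big)+\sum_i\big(\hat\nu_{t,i}-P_S\pi_i\big)_+ .
\end{equation}

\begin{proposition}\label{prop:model}
The error
\[
\eta_t=\sup_{\|d\|\le h}\big|\hat W_t(d)-\hat W_t(0)-W(\theta_t+d)+W(\theta_t)\big|
\]
satisfies $\E\eta_t\le Ch^2$.
\end{proposition}

The proof uses symmetrization and three standard facts. The first two follow from Bernstein's inequality and the bounded differences inequality \cite{blm}, and the third is due to Maurer \cite{maurer}.
\begin{enumerate}
\item[(a)] For $M$ functions $\phi$ with values in $[0,2]$ and variance at most $v$,
\[
\E\max_\phi|(P_S-P)\phi|\le C\sqrt{v\log(2M)/N}+C\log(2M)/N.
\]
\item[(b)] If each of $M$ functions $Z_j(S)$ changes by at most $\beta/N$ when one sample is changed, then $\E\max_jZ_j\le\max_j\E Z_j+C\beta\sqrt{\log(2M)/N}$.
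\item[(c)] For $1$-Lipschitz functions $H_j:\R^n\to\R$, maps $d\mapsto u_j(d)\in\R^n$, and independent random signs $\sigma_j,\sigma_{j,i}$,
\[
\E\sup_d\sum_j\sigma_jH_j(u_j(d))\le\sqrt2\,\E\sup_d\sum_{j,i}\sigma_{j,i}\,u_{j,i}(d).
\]
\end{enumerate}

\begin{proof}[Proof of Proposition~\ref{prop:model}]
Let $F^d(\psi)=\ip\nu\psi+Pf^d(\psi,\cdot)$, and let $E_t$ be the oscillation of $\hat F^d(\psi)-F^d(\psi)$ over $\|d\|\le h$ and $\psi\in\Psi_t$. We first show that $\E E_t\le Ch^2$. By \eqref{eq:slack} and \eqref{eq:nuhat},
\begin{align*}
\hat F^d(\psi)-F^d(\psi)={}&(P_S-P)(f^d-f^0)(\psi,\cdot)-(P_S-P)s_t(\psi,\cdot)\\
&-\ip{\hat m_t-m_t}\psi+(P_S-P)b_t .
\end{align*}
The last term depends on neither $d$ nor $\psi$. The third is controlled by Lemma~\ref{lem:track}.

For the first two terms, condition on everything that precedes $S$. Cut $B$ into $T^n$ cubes of side at most $h^2$, and choose one point of $\Psi_t$ in each cube that meets it. Both terms are $4$-Lipschitz in $\psi$ for $\|\cdot\|_\infty$. Up to an error $O(h^2)$, we may restrict $\psi$ to these $M$ points, where $\log(2M)\le n\Lambda$.

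On $\Psi_t$, Lemma~\ref{lem:slack} gives $Ps_t^2\le2(4h+\rho_t)$. By (a) and Jensen's inequality, the second term contributes at most
\[
C\sqrt{hn\Lambda/N}+Cn\Lambda/N\le Ch^2 .
\]
For the first term, let $Z_\psi=\sup_{\|d\|\le h}|(P_S-P)(f^d-f^0)(\psi,\cdot)|$. The difference $f^d-f^0$ is a $1$-Lipschitz function of the vector $(\ip{\nabla c_i}d)_i$, and it vanishes at $d=0$. Symmetrization and (c), applied to this function and to its opposite, give
\[
\E Z_\psi\le\frac{Ch}{N}\,\E\Big\|\sum_{j,i}\sigma_{j,i}\nabla c_i(\theta_t,z_j)\Big\|\le Ch\sqrt{n/N}.
\]
Since $|f^d-f^0|\le h$, fact (b) yields $\E\max_\psi Z_\psi\le Ch\sqrt{n\Lambda/N}\le Ch^2$. Hence $\E E_t\le Ch^2$.

We now pass to the maxima. Let $W^d=\max_BF^d$. By Hypothesis~\ref{hyp}, $|W^d-W(\theta_t+d)|\le h^2/2$. It is thus enough to prove that
\begin{equation}\label{eq:local}
\big|\hat W_t(d)-\hat W_t(0)-W^d+W^0\big|\le E_t\qquad(\|d\|\le h).
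\end{equation}
Both $\hat W_t(d)$ and $W^d$ are $1$-Lipschitz in $d$, so \eqref{eq:local} holds if $E_t\ge2h$.

Suppose that $E_t<2h$. Let $\psi_d$ and $\hat\psi_d$ maximize $F^d$ and $\hat F^d$ on $B$. As $|F^d-F^0|\le h$, we have $\Delta_t(\psi_d)\le2h$. If $\hat\psi_d\notin\Psi_t$, the segment from $\psi_d$ to $\hat\psi_d$ contains a point $\psi$ with $\Delta_t(\psi)=4h$. At this point $\hat F^d(\psi)\ge\hat F^d(\psi_d)$ by concavity, whereas
\[
F^d(\psi)\le W^0-3h\le F^d(\psi_d)-2h .
\]
This contradicts $E_t<2h$. Both maximizers therefore belong to $\Psi_t$, for every $d$. All the numbers $\hat W_t(d)-W^d$ then lie in one interval of length $E_t$, which proves \eqref{eq:local}.
\end{proof}

\paragraph{Discussion.}
No strong concavity is used, and the set $\Psi_t$ may be large. What matters is that every potential in $\Psi_t$ has a nonnegative slack of mean $O(h)$ against the crude plan, and hence of variance $O(h)$. Without the correction \eqref{eq:nuhat} the variance can be of order one. The same argument would then need batches of size $nh^{-4}$, and about $n\eps^{-6}$ evaluations in total.

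\section{Learning a generative model at the optimal rate}\label{sec:algo}

\subsection{Minibatch formulation}

At $d=0$, problem \eqref{eq:primal} transports the batch to the corrected weights and pays a unit price for unmet demand. It is a convex program in $nN$ variables, and a linear program if $\lambda=0$. Let $\hat\pi$ solve it up to an additive error $h^2$, and set
\begin{equation}\label{eq:G}
G_t=P_S\sum_i\hat\pi_i\,\nabla c_i(\theta_t,\cdot).
\end{equation}
Using $\hat\pi$ as a competitor in \eqref{eq:primal} gives
\begin{equation}\label{eq:super}
\hat W_t(d)\le\hat W_t(0)+\ip{G_t}d+h^2 .
\end{equation}
The vector $G_t$ is obtained by differentiating the costs along a fixed plan. No derivative of a $c$-transform is taken, so the failure of the dual formula found in \cite[Proposition 1]{hlpr21} does not affect it.

\begin{algorithm}[ht]\small
\caption{Learning with corrected minibatch optimal transport}\label{alg}
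\begin{algorithmic}
\STATE {\bfseries Inputs:} data $y_1,\dots,y_n$, cost $c$, regularization $\lambda\ge0$, step length $h$
\STATE {\bfseries Initialization:} $\theta_0=0$, $T=\lceil h^{-2}\rceil$
\FOR{$t=0$ {\bfseries to} $T-1$}
\STATE \textbullet~Compute the crude plan $a_t$ by the ascent \eqref{eq:sga}
\STATE \textbullet~Compute $\hat m_t$, directly if $t=0$ and by \eqref{eq:tree} otherwise
\STATE \textbullet~Draw a batch $S$ and form the corrected weights \eqref{eq:nuhat}
\STATE \textbullet~Set $\theta_{t+1}=\theta_t+d_t$, where $d_t$ is either
\STATE \qquad the \emph{gradient step} $-hG_t/\|G_t\|$, with $G_t$ from \eqref{eq:G} ($d_t=0$ if $G_t=0$), or
\STATE \qquad the \emph{exact step}, a minimizer of $\hat W_t$ on the ball $\|d\|\le h$
\ENDFOR
\STATE {\bfseries Output:} $\hat\theta$ drawn uniformly among $\theta_0,\dots,\theta_{T-1}$
\end{algorithmic}
\end{algorithm}

\subsection{Convergence rate}

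\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Each power of $2$ contributes at most $T$ to $\sum_{1\le t<T}l(t)$, so this sum is at most $\Lambda T$. A sample of $S'_t$ costs at most two evaluations, and every other sample costs one. The total number of evaluations is at most
\[
T(K+N)+2\sum_{t<T}|S'_t|=O(n\Lambda^3h^{-5}).
\]

Consider the gradient step. By \eqref{eq:super} and the definition of $\eta_t$,
\begin{equation}\label{eq:descent}
W(\theta_t+d)\le W(\theta_t)+\ip{G_t}d+h^2+\eta_t\qquad(\|d\|\le h).
\end{equation}
Take $d=d_t$, sum over $t$, and use Proposition~\ref{prop:model} with $W(0)-\inf W\le1$:
\[
\frac1T\sum_{t<T}\E\|G_t\|\le\frac1{hT}+Ch\le C'h .
\]
Let $A>h\|G_t\|+h^2+\eta_t$. By \eqref{eq:descent}, the function $d\mapsto W(\theta_t+d)-A\|d\|^2/h^2$ is smaller on the sphere $\|d\|=h$ than at $0$. It thus has a local maximum at some $d$ with $\|d\|<h$, and there $2Ad/h^2\in\partial W(\theta_t+d)$. Letting $A$ decrease to its lower bound gives
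\[
\crit(\theta_t)\le3h+2\|G_t\|+2\eta_t/h .
\]
Averaging over $t$, we obtain $\E\crit(\hat\theta)\le Ch$.

Consider now the exact step. Let $q\in\partial W(\theta_t)$ have maximal norm, and let $d=-hq/\|q\|$, with $d=0$ if $q=0$. Since $\hat W_t(d_t)\le\hat W_t(d)$, semiconcavity gives
\[
W(\theta_{t+1})\le W(\theta_t+d)+2\eta_t\le W(\theta_t)-h\crit^+(\theta_t)+\frac{h^2}2+2\eta_t .
\]
Summing over $t$ yields $\E\crit^+(\hat\theta)\le Ch$. In both cases it remains to take $h=\eps/C$.
\end{proof}

\section{Conclusion and discussion}

Finding an $\eps$-critical point of the transport loss takes $n\eps^{-5}$ evaluations of the generator in the worst case, up to logarithms. This answers the three questions of the introduction. The work must grow linearly with the dataset: a method with $\eps^{-4}$ generator updates needs about $n/\eps$ evaluations per update. No representation of the critic avoids this growth, since Theorem~\ref{thm:lower} places no restriction on the algorithm. Entropic regularization below $1/\mathrm{polylog}(n)$ makes the gradient exist, but leaves the complexity unchanged.

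These conclusions have limits. The logarithmic exponent in Theorem~\ref{thm:lower} is large and has not been optimized. We do not determine the complexity when $\eps<1/n$, or when $\lambda$ is comparable to the range of the costs. The hard generator is a black box with no regularity in the latent variable, so a specific architecture or a smooth low-dimensional latent space may allow faster training. We count evaluations, each of which is followed by a comparison with the $n$ data points, and we do not claim that the exact step can be computed efficiently. It would be interesting to know which notion of intrinsic dimension should replace $n$ for continuous data.

\end{document}
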